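# When Can the Sampling Density Be Unveiled? A Sharp Threshold for Non-Uniform Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-uniform geometric graph, two random points of a latent space are linked when one of them lies within the neighborhood radius of the other. Both the sampling density and the radius vary in space, and the degree of a node confounds the two. We determine when they can be separated from one unweighted, undirected graph on $N$ nodes, if the latent space is an unknown closed manifold of dimension $n\ge2$. The obstruction is an approximate symmetry: every model has a *mirror*, with reciprocal radius and a different density, which produces almost the same graph. At every polynomial degree we recover the density up to this twofold ambiguity. For generic smooth models, we then show that the ambiguity can be resolved in polynomial time when the degree exceeds $N^{(6-n)/(2n+6)}$ by a power of $N$. No estimator can resolve it when the degree is smaller by a power of $N$. In particular, arbitrarily small polynomial degrees suffice exactly in dimension six and above.

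## 1 Introduction

A node of a geometric graph can have many neighbors for two reasons: it lies in a densely sampled region, or its neighborhood radius is large. Paolino, Bojchevski, Günnemann, Kutyniok and Levie [1] introduced a model with both effects, in which $x$ and $y$ are linked if $d(x,y)\le\max(\alpha(x),\alpha(y))$. They showed how to correct a graph shift operator (GSO) once the sampling density is known. They also identified the separation of density from radius as the main difficulty, and approached it with a self-supervised network, supported by heuristics and experiments. Whether the graph contains this information was left open.

The closest recovery results use edge directions and a Euclidean latent space. Von Luxburg and Alamgir [2] proposed to estimate the density from a nearest neighbor graph, where the radius is a known function of the density. Hashimoto, Sun and Jaakkola [3] allow an arbitrary radius function. They recover density and radius from the stationary distribution of the directed random walk, under an equicontinuity hypothesis, when the degree is much larger than $N^{2/(n+2)}(\log N)^{n/(n+2)}$. On an undirected graph the stationary distribution is proportional to the degree, so it gives no further information.

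On unknown manifolds, Huang, Jiradilok and Mossel [4, 5, 6] reconstruct distances when the connection probability depends on distance alone, so there is no radius to separate. Graphs with location-dependent radii have also been studied for their connectivity [7] and for the limits of their Laplacians [8, 9]. These works go from a given model to the graph, whereas we need the converse.

### 1.1 Our Contribution

We solve the separation problem for generic smooth models, with the manifold, its metric, the density and the radius all unknown. For degrees of order $N^\gamma$, the critical exponent is

$$\gamma_n=\frac{6-n}{2n+6}.$$

It equals $2/5$, $1/4$, $1/7$ and $1/16$ for $n=2,3,4,5$, and is nonpositive for $n\ge6$.

The exponent arises as follows. Let $r$ be the scale of the radii and $k=Nr^n$ the scale of the degrees. The neighborhoods of a model and of a slightly corrected mirror differ by a relative amount $r^3$. We show that, up to small factors, one graph resolves such deformations down to size $1/(k\sqrt N)$ and no further. The threshold is $r^3k\sqrt N=1$.

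Near the threshold, the signal $r^3$ is far below the relative accuracy $1/k$ to which our method locates a node. The estimator must therefore average over many nodes with almost no bias. We achieve this by an iteration that reduces noise and bias together.

Some ingredients are borrowed. Combining common-neighbor counts with shortest paths follows Dani, Díaz, Hayes and Moore [10]. The Taylor expansion with independent copies is the bias reduction of Koltchinskii and Li [11]. Alternating smoothing steps with a coarse correction is the multigrid idea [12]. The tensor in Lemma 1 is, up to normalization and trace, the Schwarzian of Osgood and Stowe [13].

## 2 Non-Uniform Geometric Models and Their Mirrors

In this section we define the model and state the main result. All proofs are in Appendix B.

### 2.1 The Model

Let $\mathcal S$ be a closed connected smooth manifold of dimension $n\ge2$. Fix $\gamma\in(0,1)$ and define $k$ and $r$ by $k=Nr^n=N^\gamma$.

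**Definition 1.** A *model* consists of a smooth Riemannian metric $g$ on $\mathcal S$ with normalized volume $\mu$, a probability measure $\nu=\rho\,\mu$ with smooth positive density $\rho$, and a smooth function $f$. Its neighborhood radius is $\alpha=re^{f}$. The graph $\mathcal G$ has nodes $1,\dots,N$, with independent latent positions $x_i\sim\nu$, and

$$i\sim j\iff d_g(x_i,x_j)\le\max(\alpha(x_i),\alpha(x_j)).$$

An estimator may be randomized, and sees only $\mathcal G$, $n$ and $\gamma$. It is *consistent* at a model if its output satisfies $\max_i|\hat\rho_i-\rho(x_i)|\to0$ in probability.

Put $h=e^{-2f}g$ and write the model as $\mathcal M=(h,f,\nu)$. Gradients, Hessians and exponential maps refer to $h$. Up to a relative error $O(r)$, every neighborhood is an $h$-ball of radius $r$. The degrees therefore estimate $d\nu/d\mathrm{vol}_h$, while

$$\rho\ \propto\ e^{-nf}\,\frac{d\nu}{d\mathrm{vol}_h}.\tag{1}$$

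The problem is to find $f$ up to an additive constant. Constants in $O(\cdot)$, and those written $c$ or $C$, may depend on the model and on $\gamma$.

**Definition 2.** A model is *generic* if $f$ is a Morse function and there is a point at which $\nabla^2f$ is not a multiple of $h$.

Generic models form an open dense set in the $C^\infty$ topology. The second condition holds whenever $f$ has a saddle.

### 2.2 The Mirror Model

**Definition 3.** The *mirror* of $\mathcal M=(h,f,\nu)$ is $\mathcal M^*=(h,-f,\nu)$. Its metric is $e^{-4f}g$, its radius is $re^{-f}$, and its density is $\rho^*\propto e^{2nf}\rho$.

The two densities differ unless $f$ is constant. A Euclidean example shows why the graphs should nevertheless be similar.

**Example 1.** On $\mathbb R^n\setminus\{0\}$, let $\alpha(x)=r|x|$. The inversion $x^*=x/|x|^2$ satisfies $|x^*-y^*|=|x-y|/(|x||y|)$. Inverting all sample points therefore preserves every edge and every non-edge, although it exchanges large and small radii.

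On a general manifold, the identity behind this example holds approximately. Define

$$Q_f=-\tfrac1{12}\nabla^2f+\tfrac1{12}\,df\otimes df-\tfrac1{24}|\nabla f|^2h .$$

**Lemma 1.** *Let $\ell=d_h(x,y)=O(r)$, and let $u$ be the unit tangent at the midpoint of the geodesic from $x$ to $y$. For every fixed smooth symmetric tensor $P$,*

$$\log d_g(x,y)=\log\ell+\frac{f(x)+f(y)}2+\ell^2Q_f(u,u)+O(r^4),$$

$$\log d_{h+2r^2P}(x,y)=\log\ell+r^2P(u,u)+O(r^4).$$

Two points are adjacent exactly when $F(x,y):=\log(d_g(x,y)/r)-\max(f(x),f(y))$ is nonpositive. By Lemma 1,

$$F=\log(\ell/r)-\tfrac12|f(y)-f(x)|+\ell^2Q_f(u,u)+O(r^4).\tag{2}$$

The first two terms do not see the sign of $f$. Most of the third can be absorbed into the metric, which leads to the following bound.

**Proposition 1.** *Let $\mathcal M=(h,f,\nu)$ be any model, and put $\mathcal M_N=(h-\frac{r^2}3\nabla^2f,\,f,\,\nu)$. The total variation distance between the laws of $(\mathcal G,x_1)$ under $\mathcal M$ and under $\mathcal M_N^*$ is $O\big(r^3k\sqrt{N\log N}\big)$.*

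### 2.3 The Recovery Threshold

**Theorem 1.** *Let $n\ge2$ and $\gamma\in(0,1)$.*

*(a) There is an estimator that outputs two vectors with the following property. For every model with $f$ Morse, on every $\mathcal S$, the vectors can be ordered so that the first is consistent for $\rho$ and the second for $\rho^*$.*

*(b) If $\gamma>\gamma_n$, there is an estimator that is consistent at every generic model on every $\mathcal S$. It also recovers all the radii $\alpha(x_i)$, up to a common factor, with relative error tending to zero in probability.*

*(c) If $\gamma<\gamma_n$, then for every $\mathcal S$ and every estimator there is a residual set of models $\mathcal M$ on $\mathcal S$ such that the estimator is inconsistent at $\mathcal M$ or at $\mathcal M^*$. In particular, no estimator is consistent at all generic models on $\mathcal S$.*

*The estimators in (a) and (b) use polynomially many arithmetic operations and evaluations of fixed functions.*

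Part (b) supplies the missing input to the GSO correction of [1]. Let $\mathbf A$ be the adjacency matrix and $\mathbf A_{\boldsymbol\rho}=\mathbf A\operatorname{diag}(\boldsymbol\rho)^{-1}$. The corrected random-walk GSO is $\mathbf L_{\mathcal G,\boldsymbol\rho}=\operatorname{diag}(\mathbf A_{\boldsymbol\rho}\mathbf 1)^{-1}\mathbf A_{\boldsymbol\rho}-\mathbf I$.

**Corollary 1.** *In case (b), the ordered eigenvalues of $\mathbf L_{\mathcal G,\hat{\boldsymbol\rho}}$ and $\mathbf L_{\mathcal G,\boldsymbol\rho}$ agree up to factors that tend to one in probability, uniformly over the spectrum.*

## 3 Inferring the Sampling Density

We estimate the shape of the neighborhoods in many small patches and then average.

By setting nodes aside, we may assume that $k\le r^{-2}$. From now on $N$ and $k=Nr^n$ refer to the retained nodes. The condition $\gamma>\gamma_n$ says that $r^3k\sqrt N$ grows like a power of $1/r$. This remains true after the reduction, because $r\sqrt N\ge\sqrt k$. Fix $\varepsilon=r^\tau$, with $\tau>0$ so small that

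$$k\,\varepsilon^{6n+13}\ge1,\qquad\text{and, in case (b),}\qquad r^3k\sqrt N\,\varepsilon^{2n+10}\ge1.\tag{3}$$

An event is *negligible* if its probability is $O(r^A)$ for every $A$. We take a bounded number $B$ of disjoint blocks of nodes, with independent Poisson sizes of mean $N/(2B)$. Outside a negligible event there are enough nodes, so we treat the blocks as independent Poisson processes. The first block is the *pilot*.

### 3.1 Coarse Geometry

A *patch* is a tuple of pilot nodes $z_0,\dots,z_n$ such that the vectors $r^{-1}\exp_{z_0}^{-1}z_a$, $1\le a\le n$, are within $O(\varepsilon^2)$ of an orthonormal frame.

Its *coordinates* are the normal coordinates of $\hat h=h+2r^2Q_f$ at $z_0$, divided by $r$. The frame is chosen so that $(z_a)_j=0$ for $j>a$ and $(z_a)_a>0$. These coordinates are not observed. We have $z_a=o_a+O(\varepsilon^2)$, where $o_0=0$ and $o_1,\dots,o_n$ is the standard basis. We write $B_R$ for the coordinate ball of radius $R$.

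**Lemma 2.** *Fix $R$. With probability tending to one, the pilot allows us to compute the following.*

1. *For all $x,y\in\mathcal S$, given their neighbors in the pilot, a number $\hat d(x,y)=d_h(x,y)+O(\varepsilon^5(d_h(x,y)+r))$.*
2. *For pilot nodes $z,w$ with $r\le\hat d(z,w)\le3/\log N$, a pilot node $z'$ such that $r^{-1}\exp_z^{-1}z'$ is within $O(\varepsilon^2)$ of the unit vector pointing from $z$ to $w$.*
3. *For each pilot node $q$, at least $c(\varepsilon^4/r)^n$ patches with disjoint balls $B_R$, one of them centered at $q$. Their centers are within $O(\varepsilon^4)$ of $q$, and their frames are within $O(\varepsilon^2)$ of parallel translates of the frame at $q$.*
4. *In each patch, approximate coordinates $\xi^0(x)=x+O(\varepsilon^2)$ on $B_R$, and a number $\hat k\asymp k$. The intensity of a block is $\hat k\,p(x)\,dx$, where $p$ has bounded derivatives of every order and $p=1+O(k^{-1/2}\log N)$.*

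We condition on such a pilot from now on.

### 3.2 The Shape of a Neighborhood

Let $\Theta$ be the finite-dimensional vector space of triples $\theta=(\kappa,\phi,H)$ of polynomials on $\mathbb R^n$ of the following kinds:

- $\kappa$ is symmetric-matrix-valued, has degree at most three, and satisfies $\kappa(x)x=0$;
- $\phi$ is scalar, has degree at most three, and satisfies $\phi(0)=0$;
- $H$ is a harmonic homogeneous cubic.

With $u=(y-x)/|y-x|$, put

$$F_\theta(x,y)=\log|y-x|+\frac12\int_0^1\kappa(x+t(y-x))[u,u]\,dt-\frac{\phi(y)-\phi(x)}2+H(u).$$

Every cubic form is uniquely a harmonic cubic plus $|u|^2$ times a linear form. Let $\Pi$ select the harmonic part.

To avoid the kink in (2), we use only directions in a closed spherical cap $\Omega$ with nonempty interior and diameter at most $1/2$. Let

$$U=\{(x,y):\tfrac12<|y-x|<2,\ u\in\operatorname{int}\Omega\}.$$

**Lemma 3.** *Suppose that $s\,df_{z_0}\ge\varepsilon$ on $\Omega$ for some $s\in\{\pm1\}$. There is $\theta\in\Theta$, with $|\theta|=O(r)$, such that a pair in $U\cap B_R^2$ is adjacent if and only if $F_\theta\le0$, except possibly where $|F_\theta|\le Cr^4$. With derivatives of $f$ taken at $z_0$,*

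$$\frac{d\phi(0)}r=s\,df+O(r),\qquad \frac{D^2\phi(0)}{r^2}=s\,\nabla^2f+O(r),\qquad \frac{12H}{r^3}=s\,\Pi\big[(df)^3-df\,\nabla^2f\big]+O(r).$$

Here tensors are multiplied as polynomials in $u$. Passing to the mirror changes the signs of both $f$ and $s$. This preserves the first two quantities and changes the third.

**Proposition 2.** *There are constants $R$ and $B$, depending only on $n,\tau,\Omega$, and a statistic $\hat\theta$ computed from the graph on the pilot and the nodes in $B_R$, with the following property. Under the hypothesis of Lemma 3, after altering $\hat\theta$ on a negligible event determined by the points in $B_R$,*

$$|\mathbb E\hat\theta-\theta|=O(r^4),\qquad \mathbb E|\hat\theta-\theta|^2=O(\varepsilon^{-16}k^{-3}).$$

The statistic is constructed in Appendix A. Averaging it over about $r^{-n}=N/k$ patches gives an error of about $1/(k\sqrt N)$, which matches Proposition 1.

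## Conclusions

For generic smooth models on closed manifolds, one undirected graph of polynomial degree determines the sampling density up to its mirror. The exponent $(6-n)/(2n+6)$ decides whether the graph also selects between the two. Below this exponent, any method that is always consistent, including a learned one, needs information beyond the graph, such as node features or knowledge of the metric.

We have not treated the critical exponent itself, subpolynomial degrees, manifolds with boundary, or the discontinuous radii used for hubs in [1]. Our estimator also splits the sample into a large constant number of blocks, and we make no claim about its performance at moderate $N$.

## Appendix A. Construction of the Local Estimator

Fix a patch and a cap as in Lemma 3.

### A.1 The Linearized Problem

Displace the points by a vector field $e$, and perturb the parameter by $\zeta\in\Theta$. At $\theta=0$, the first variation of $F_\theta$ on its zero set is

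$$\mathcal D(e,\zeta)(x,u)=u\cdot(e(x+u)-e(x))+F_\zeta(x,x+u).$$

Call $(e,\zeta)$ *rigid* if $\zeta=0$ and $e(x)=Ax+b$ with $A$ skew-symmetric. The operator $\mathcal D$ vanishes on rigid pairs. The next lemma inverts it modulo these pairs.

**Lemma 4.** *Let $\lambda(e,\zeta)=\int\psi\cdot e+l(\zeta)$, with $\psi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $l$ linear. If $\lambda$ vanishes on rigid pairs, there is $c\in C_c^\infty(\mathbb R^n\times\operatorname{int}\Omega)$ such that*

$$\lambda(e,\zeta)=\iint c\,\mathcal D(e,\zeta)\,dx\,du$$

*for all $\zeta$ and all locally integrable $e$. For $\psi$ supported in a fixed ball, $c$ can be chosen with support in a fixed compact set, linearly and continuously in $(\psi,l)$.*

Choose smooth functions $b_1,b_2:\operatorname{int}\Omega\to\mathbb R^n$ with disjoint compact supports and $\int b_i(u)u^{\mathsf T}du=I$. For $E=(e,\zeta)$, put

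$$J_iE=\Big(e+\int b_i(u)\,\mathcal DE(\cdot,u)\,du,\ \zeta\Big),\qquad J_2J_1E=(\mathsf KE,\zeta).$$

In $J_iE$, the value $e(x)$ cancels. The map $(u,u')\mapsto u+u'$ is a submersion on the product of the two supports. Hence $\mathsf KE$ is the convolution of $e$ with a smooth compactly supported kernel, plus a polynomial depending linearly on $\zeta$.

For vectors $y_0,\dots,y_{n-1}$, let $\Gamma[(y_a)]$ be the unique rigid field whose $j$-th component at $o_a$ equals $(y_a)_j$ for all $0\le a<j\le n$. For each $w\in\mathbb R^n$, the functionals

$$\lambda_w(E)=\mathsf KE(w)-\Gamma[(\mathsf KE(o_a))](w),\qquad \lambda_\Theta(E)=\zeta$$

satisfy the hypothesis of Lemma 4, component by component. Let $c_w$ and $c_\Theta$ be the resulting weights. We regard $b_i,c_w,c_\Theta$ as functions on $U$ by multiplying them by a smooth cutoff in $|y-x|$, supported in $(1/2,2)$ and equal to one at $1$.

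### A.2 Readouts and Bias Reduction

A *readout* is a random pair $Z=(\xi,\vartheta)$ built from some of the blocks. The parameter $\vartheta\in\Theta$ is computed from the graph on these blocks and the pilot. The position $\xi(x)\in\mathbb R^n$ also uses the edges from $x$ to them. Its error is $E=Z-Z^*$, where $Z^*=(\mathrm{id},\theta)$, and we use the supremum norm on a coordinate ball. The initial readout $(\xi^0,0)$ has error $O(\varepsilon^2)$.

We adopt two conventions.

- Each operation needs its input on a larger ball than its output. There are boundedly many operations, so we fix the radii backwards from the last one. Using $\hat d$, we restrict each sum to nodes inside the input ball. With a margin in the radii, this does not cut the support of any weight.
- In the analysis we may alter $\vartheta$, or $\xi(x)$, on events that are negligible uniformly in $x$ and determined by the readout's own blocks. A readout is evaluated only at the $z_a$ and at nodes of other blocks. Thus all the alterations together change the final output with negligible probability.

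Suppose that $\|E\|=O(\sigma)$ surely, where $\varepsilon^{-4}/k\le\sigma\le\varepsilon^2$. Set $\delta=\sigma/\varepsilon$ and $m=\lceil4/\tau\rceil$, so that $\varepsilon^m\le r^4$.

Fix a smooth function $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, such that $\chi-\mathbf 1_{(-\infty,0]}$ has vanishing moments up to order $m$. Let $W$ be the adjacency indicator, and define

$$\mathcal R_Z(x,y)=W(x,y)-\chi\big(F_\vartheta(\xi(x),\xi(y))/\delta\big),$$

$$\mathcal J_i(Z)=\Big(\xi(\cdot)+\int b_i(\xi(\cdot),\xi(y))\,\mathcal R_Z(\cdot,y)\,p(y)\,dy,\ \vartheta\Big),$$

$$\mathcal C_c(Z)=\iint c(\xi(x),\xi(y))\,\mathcal R_Z(x,y)\,p(x)p(y)\,dx\,dy,$$

$$\mathcal C(Z)=\big(x\mapsto\mathcal C_{c_{\xi^0(x)}}(Z),\ \mathcal C_{c_\Theta}(Z)\big).$$

Let $\mathcal T$ be one of these maps. Its empirical version $\hat{\mathcal T}$ replaces each measure $p(y)\,dy$ by $\hat k^{-1}$ times the counting measure of a fresh block. Take independent copies $Z_0,\dots,Z_m$ of $Z$, built from disjoint blocks, with $Z_1=Z$. Following [11], set

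$$\mathcal T^\sharp(Z)=\sum_{j=0}^m\frac1{j!}\,D^j\hat{\mathcal T}(Z_0)[Z_1-Z_0,\dots,Z_j-Z_0].\tag{4}$$

This quantity is computable from the graph.

**Lemma 5.** *We have $\mathcal J_i(Z^*)=Z^*+O(r^4)$ and $\mathcal C(Z^*)=O(r^4)$. After a negligible alteration,*

$$\mathcal T^\sharp(Z)=\mathcal T(Z^*)+D\mathcal T(Z^*)E+O(\varepsilon\sigma).$$

*With or without this alteration,*

$$\mathbb E\,\mathcal T^\sharp(Z)=\mathcal T(Z^*)+D\mathcal T(Z^*)\,\mathbb EE+O(\varepsilon\|\mathbb EE\|+r^4).$$

### A.3 The Iteration

The linear map $\mathcal P(\xi,\vartheta)=\big(\xi-\Gamma[(\xi(z_a))]\circ\xi^0,\ \vartheta\big)$ fixes $Z^*$, by our choice of frame. One *round* is the update

$$Z\ \longmapsto\ \mathcal P\big(\mathcal J_2^\sharp(\mathcal J_1^\sharp(Z))\big)-\mathcal C^\sharp(Z),\qquad \sigma\ \longmapsto\ \max(\varepsilon\sigma,\ \varepsilon^{-4}/k).\tag{5}$$

Starting from $Z=(\xi^0,0)$ and $\sigma=\varepsilon^2$, we perform $m$ rounds. With the resulting readout $Z=(\xi,\vartheta)$, we return

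$$\hat\theta=\vartheta-\mathcal C_{c_\Theta}^\sharp(Z).\tag{6}$$

This last step gains a further factor of about $k^{-1/2}$, because of the following cancellation.

**Lemma 6.** *Let $\psi\in C_c^\infty([-1,1])$ have integral zero. Let $a$ be smooth, with bounded derivatives and support in a fixed compact subset of $U$. The operator with kernel $\psi(F_\theta(x,y)/\delta)\,a(x,y)$ has $L^2$ norm $O\big(\delta^{3/2}\sqrt{\log(1/\delta)}\big)$.*

## Appendix B. Proofs

**Proof of Lemma 1.** Write $x=\exp_{\bar x}(-\ell u/2)$ and $y=\exp_{\bar x}(\ell u/2)$. Squared distance is smooth and symmetric near the diagonal. Hence $\log(d_g/\ell)-(f(x)+f(y))/2$ is a smooth even function of $\ell$, and it suffices to expand it to second order.

The $h$-geodesic from $x$ to $y$ has $g$-length

$$L=e^{f(\bar x)}\ell\Big(1+\frac{\ell^2}{24}\big(\nabla^2f(u,u)+df(u)^2\big)+O(\ell^3)\Big).$$

Its squared geodesic curvature for $g$ at $\bar x$ is $K^2=e^{-2f}(|\nabla f|^2-df(u)^2)$. The distance between its endpoints is $L-K^2L^3/24+O(L^4)$. Substituting

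$$f(\bar x)=\frac{f(x)+f(y)}2-\frac{\ell^2}8\nabla^2f(u,u)+O(\ell^4)$$

gives the first formula.

For the second, $\log(d_{h+2tP}/\ell)$ is smooth in $(t,\ell)$, is even in $\ell$, and vanishes at $t=0$. At $\ell=0$ it equals $\frac12\log(1+2tP(u,u))$. It is therefore $tP(u,u)+O(t^2+t\ell^2)$. Both expansions are locally uniform in the model. ∎

**Proof of Proposition 1.** Let $F_0$ and $F_1$ be the edge functions of $\mathcal M$ and $\mathcal M_N^*$. Since $Q_{-f}-Q_f=\frac16\nabla^2f$, Lemma 1 gives, for $\ell=O(r)$,

$$F_1-F_0=\tfrac16(\ell^2-r^2)\nabla^2f(u,u)+O(r^4).\tag{7}$$

Let $F_t=(1-t)F_0+tF_1$, and let $\mathcal G_t$ be the graph with edges $\{F_t\le0\}$.

For $r/2\le\ell\le2r$, the function $F_t=\log(\ell/r)+O(r)$ is $C/r$-Lipschitz. Its derivative along geodesic rays from either endpoint is at least $c/r$. For other $\ell$, it has the sign of $\ell-r$ and is bounded away from zero.

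The neighborhood of $y$ is thus $\{\exp_y(\ell u):\ell\le L_t(y,u)\}$, with $L_t=r+O(r^2)$. By (7), $L_t$ is Lipschitz in $t$ and $|\dot L_t|\le Cr^4$. Moreover,

$$\nu\{y:|F_t(x,y)|\le s\}\le Csr^n\qquad(0\le s\le1/k).\tag{8}$$

*The derivative.* Let $\psi(\mathcal G,x_1)$ take values in $[0,1]$, and put $\Phi(t)=\mathbb E\psi(\mathcal G_t,x_1)$. Write $\nu=V(\ell,u)\,d\ell\,du$ in polar coordinates about $x_j$.

For fixed $N$, the function $\Phi$ is Lipschitz. The probability that two distinct pairs change between times $t$ and $t+t'$ is $O_N(t'^2)$. Hence, for almost every $t$,

$$\Phi'(t)=\sum_{j<i}\mathbb E\int\dot L_t(x_j,u)\,V(L_t,u)\,\Delta_{ij}\psi\,du.\tag{9}$$

Here $x_i=\exp_{x_j}(L_tu)$, and $\Delta_{ij}\psi$ is the value of $\psi$ with the edge $ij$ minus its value without it.

*Integration by parts.* Define

$$F_{il}=\min(1/k,|F_t(x_i,x_l)|),\qquad M_{ij}=\min_{l\ne i,j}F_{il},\qquad w_{ij}=\frac{(M_{ij}-F_{ij})_+}{M_{ij}+N^{-10}}.$$

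Writing $x_i=\exp_{x_j}(\ell u)$, put

$$S_{ij}=\dot L_t(x_j,u)\,V^{-1}\partial_\ell(Vw_{ij}),\qquad S_i=\sum_{j<i}S_{ij}.$$

Integration along rays shows that $S_i$ has mean zero given all points other than $x_i$.

The cutoff $w_{ij}$ vanishes wherever an edge at $i$ other than $ij$ changes, and $x_1$ is never moved. Integrating by parts on each side of $\ell=L_t$ therefore shows that $\mathbb E[\psi S_{ij}]$ is the $(i,j)$ term of (9), with the extra factor $M_{ij}/(M_{ij}+N^{-10})$. By (8), this factor differs from one by $O(kN^{-10}\log N)$ in expectation, for any fixed $x_i,x_j$. Thus

$$|\Phi'(t)|\le\mathbb E\Big|\sum_iS_i\Big|+O(r^3).$$

*The variance.* Let $M_i$ be the second smallest of the numbers $F_{il}$, $l\ne i$. Almost surely, $S_{ij}\neq0$ only if $F_{ij}$ is the unique smallest one. Hence

$$|S_i|\le Y_i:=\frac{Cr^3}{M_i+N^{-10}}.$$

By (8), $\mathbb P(M_i\le s)\le(Cks)^2$ for $s<1/k$. It follows that $\mathbb EY_i^2=O(r^6k^2\log N)$.

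Let $S_i^{(l)}$ be $S_i$ computed with node $l$ deleted. Deletion cannot decrease $M_i$, so $|S_i^{(l)}|\le Y_i$. Also, $S_i^{(l)}\ne S_i$ for at most two indices $l$.

The variable $S_i^{(l)}$ does not depend on $x_l$ and has mean zero in $x_i$. As in the isometry for Skorokhod integrals, this gives, for $i\ne l$,

$$\mathbb E[S_iS_l]=\mathbb E\big[(S_i-S_i^{(l)})(S_l-S_l^{(i)})\big].$$

Consequently,

$$\mathbb E\Big(\sum_iS_i\Big)^2\le\sum_i\mathbb ES_i^2+\sum_{i\ne l}\mathbb E(S_i-S_i^{(l)})^2\le9\sum_i\mathbb EY_i^2=O(Nr^6k^2\log N).$$

Integrating over $t\in[0,1]$ proves the claim. ∎

**Proof of Lemma 2.** Partition $\mathcal S$ into cells of diameter $O(\varepsilon^6r)$ and measure of order $(\varepsilon^6r)^n$. By (3) and the Poisson tail bound, with probability tending to one every cell contains $1+O(\varepsilon^6)$ times its expected number of pilot nodes. Note also that $r\le k^{-1/2}\le\varepsilon^{12}$.

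(1) Let $\Psi(t)$ be the fraction of a Euclidean unit ball covered by its translate through a distance $t$. For adjacent $x,y$, the fraction of pilot neighbors of $x$ that are also neighbors of $y$ is $\Psi(d_h(x,y)/r)+O(\varepsilon^6)$, uniformly. Since $\Psi'\le-c$ on $[0,3/2]$, inversion estimates $d_h(x,y)$ within $O(\varepsilon^6r)$.

Add $\varepsilon^5r$ to each of these estimates, and let $\hat d$ be the length of the shortest path through pilot nodes. Every edge length is now an overestimate, so $\hat d\ge d_h$. Following a geodesic in steps of length about $r/2$ gives the upper bound.

(2) Put $\ell=d_h(z,w)$ and $\beta=\max(1/2,r/\hat d(z,w))$. Replace $w$ by a pilot node $w'$ that minimizes

$$(1-\beta)\,\hat d(z,w')^2+\beta\,\hat d(w',w)^2 .$$

Any minimizer lies within $O(\ell)$ of $z$. There, the same expression with $d_h$ is uniformly convex, is minimized at the fraction $\beta$ of the geodesic, and differs from the displayed one by $O(\varepsilon^5\ell^2)$. Thus $w'$ is within $O(\varepsilon^{5/2}\ell)$ of that point.

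Repeat, stopping after the first step with $\beta=r/\hat d(z,w)$. There are $O(\log N)$ steps, so the total change of direction is $O(\varepsilon^{5/2}\log N)$. The final distance is $r(1+O(\varepsilon^{5/2}))$.

(3) Choose pilot nodes $w_1,\dots,w_n$ that best fit $\hat d(q,w_a)=\varepsilon^2$ and $\hat d(w_a,w_b)=\sqrt2\,\varepsilon^2$ for $a\ne b$. The best fit has error $O(\varepsilon^6)$, so the directions from $q$ are orthonormal up to $O(\varepsilon^4)$.

As centers, take a maximal $3Rr$-separated set of pilot nodes, containing $q$, within $\varepsilon^4$ of $q$. Both distances are measured by $\hat d$. From each center, apply (2) towards $w_1,\dots,w_n$. Moving the center by $O(\varepsilon^4)$ changes these directions by $O(\varepsilon^2)$.

(4) Take

$$\xi^0(x)_a=\frac{\hat d(x,z_0)^2+r^2-\hat d(x,z_a)^2}{2r^2}.$$

Let $\hat k$ be the degree of $z_0$ in the pilot, divided by the volume of the unit ball. The claims follow from (1), concentration of the degrees, and $r\le k^{-1/2}$. ∎

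**Proof of Lemma 3.** By (2) and Lemma 1 with $P=Q_f$,

$$F=\log(d_{\hat h}/r)-\tfrac12|f(y)-f(x)|+(\ell^2-r^2)Q_f(u,u)+O(r^4).$$

On $U\cap B_R^2$ we have $|f(y)-f(x)|=s(f(y)-f(x))$. Equation (2) also gives

$$\ell^2-r^2=s\,r^3df(u)+O(r^2|F|+r^4),\qquad |y-x|=1+O(|F|+r).$$

In patch coordinates, $r^{-2}\hat h$ has matrix $I+\kappa+O(r^4)$, where $\kappa=O(r^2)$ is a Taylor polynomial of degree three. The Gauss lemma gives $\kappa(x)x=0$. By the first variation of length, $\log(d_{\hat h}/r)$ equals the first two terms of $F_\theta$, up to $O(r^4)$.

Take $\phi$ to be the cubic Taylor polynomial of $s(f-f(z_0))$. In the term $s\,r^3df(u)Q_f(u,u)$, we may freeze the tensors at $z_0$ and use the Euclidean direction $u$, at a cost $O(r^4)$. On the unit sphere, this term is $H=s\,r^3\Pi[df\,Q_f]$ plus a linear form of size $O(r^3)$. We absorb the linear form into $\phi$, at a cost $O(r^3|F|+r^4)$.

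Thus $F_\theta=F+O(r^2|F|+r^4)$. The two functions have the same sign unless $|F_\theta|\le Cr^4$. The three formulas follow from the construction and the definition of $Q_f$. ∎

**Proof of Lemma 4.** *Step 1: polynomial fields.* Suppose that $e$ is a polynomial and $\mathcal D(e,\zeta)=0$ for $u\in\Omega$, where $\zeta=(\kappa,\phi,H)$. By analyticity, the identity holds for all unit vectors $u$.

Its odd part under $(x,u)\mapsto(x+u,-u)$ is $\phi(x+u)-\phi(x)=2H(u)$. Hence $\phi$ is linear and equals $2H$ on the sphere. Spherical harmonics of degrees one and three are orthogonal, so $\phi=H=0$.

The even part says that the polynomial $(\kappa+De+De^{\mathsf T})[u,u]$ has integral zero over every unit segment in direction $u$. Therefore $\kappa=-De-De^{\mathsf T}$.

Let $e_j$ be the homogeneous part of $e$ of degree $j\ge1$. The condition $\kappa(x)x=0$ reads

$$(j-1)e_j+\nabla(x\cdot e_j)=0 .$$

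Taking the inner product with $x$ gives $2j\,x\cdot e_j=0$. So $e_j=0$ for $j\ge2$, and $e_1$ is skew-symmetric. Thus $(e,\zeta)$ is rigid.

*Step 2: high derivatives.* Let $\Delta_ue=e(\cdot+u)-e$. Choose open subcaps $\Omega_1,\dots,\Omega_n$ of $\Omega$ such that every $(u_1,\dots,u_n)\in\prod\Omega_i$ is a basis, with dual basis $(u_j^*)$. Differences commute, so

$$\Delta_{u_1}\cdots\Delta_{u_n}e=\sum_ju_j^*\Big(\prod_{i\ne j}\Delta_{u_i}\Big)\mathcal D(e,0)(\cdot,u_j).$$

For smooth $e$, differentiate this identity in each $u_i$ along a tangent field $X_i$ compactly supported in $\Omega_i$. Pair the result with $\psi_0(x+\sum u_i)$, where $\psi_0\in C_c^\infty$, and integrate in $x,u_1,\dots,u_n$.

The left side becomes $\int\psi_0\cdot\partial_{w_1}\cdots\partial_{w_n}e$, with $w_i=\int X_i$. The vectors $w_i$ are arbitrary, since the tangent spaces over $\Omega_i$ span $\mathbb R^n$. After integration by parts and translation in $x$, the right side is $\iint c\,\mathcal D(e,0)$ for a test function $c$.

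Any four derivatives in $x$ commute with $\mathcal D(\cdot,0)$ and annihilate $\mathcal D(0,\zeta)$. Hence $(e,\zeta)\mapsto\int\psi_0\cdot\partial^\beta e$ has the required representation whenever $|\beta|=n+4$.

*Step 3.* Consider the finite-dimensional space of pairs in which $e$ is a polynomial of degree less than $n+4$. By Step 1 and linear algebra, some $\iint c_0\,\mathcal D$ agrees with $\lambda$ on this space. The difference is $\int\psi'\cdot e$, where $\psi'\in C_c^\infty$ has vanishing moments of order less than $n+4$.

Such a function is a sum of derivatives of order $n+4$ of test functions. To see this, fix a bump function $\omega$ of integral one and iterate the decomposition $\psi'=(\int\psi')\,\omega+\sum_j\partial_j\psi_j$ from the compactly supported Poincaré lemma. The vanishing moments force the coefficients of the lower derivatives of $\omega$ to be zero. Step 2 now applies.

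All these constructions are linear and continuous, and they control supports. Both sides of the final identity pair $e$ with a test function, so it extends to locally integrable $e$. ∎

**Proof of Lemma 5.** By Lemma 3, replacing $W$ by $\mathbf 1\{F_\theta\le0\}$ changes the integrals at $Z^*$ by $O(r^4)$. The coarea formula turns what remains into $\int(\mathbf 1\{t\le0\}-\chi(t/\delta))A(t)\,dt$, where $A$ has bounded derivatives. The moment conditions bound this by $O(\delta^{m+2})=O(r^4)$. This proves the first assertion.

For $\|Z-Z^*\|\le\delta$, the integrands vanish outside the shell $|F_\theta|\le C\delta$. Its sections in either variable have measure $O(\delta)$. The $j$-th derivatives of the integrands in $Z$ are $O(\delta^{-j})$. Therefore

$$\|D^j\mathcal T(Z)\|=O(\delta^{1-j})\qquad(j\ge1).\tag{10}$$

Given $Z_0,\dots,Z_m$, the mean of (4) is the same expression with $\mathcal T$ in place of $\hat{\mathcal T}$. By (10), it equals

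$$\mathcal T(Z^*)+D\mathcal T(Z^*)E+O(\sigma^2/\delta),$$

and $\sigma^2/\delta=\varepsilon\sigma$.

The summands over the fresh blocks are bounded and supported in the shell. By Bernstein's inequality, the deviation from the conditional mean is $O(\sqrt{\delta/k}\,\log N)$ outside a negligible event. For a double sum, we apply it to the inner sum and then to the outer one. Since $1/k\le\varepsilon^4\sigma$, this deviation is $O(\varepsilon\sigma)$. On the exceptional event, replace the statistic by its conditional mean. Its second moment is bounded, so this changes its expectation negligibly.

Finally, condition only on $Z_0$. By independence and multilinearity, the mean of (4) is the Taylor polynomial of $\mathcal T$ at $Z_0$, evaluated at $\mathbb EZ$. By (10), this is $\mathcal T(\mathbb EZ)+O(\delta\varepsilon^{m+1})$. Expanding $\mathcal T(\mathbb EZ)$ to first order about $Z^*$ leaves an error $O(\|\mathbb EE\|^2/\delta)=O(\varepsilon\|\mathbb EE\|)$. ∎

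**Proof of Lemma 6.** Let $T$ be the operator, and let $L(x,x')$ be the kernel of $TT^*$. Write $x'=x+tw$ with $|w|=1$. For $t\le C_0\delta$, we use the trivial bound $L=O(\delta)$.

For larger $t$, consider the following functions of the integration variable $y$:

$$s_1=F_\theta(x,y),\qquad s_2=\frac{F_\theta(x',y)-F_\theta(x,y)}t .$$

They extend smoothly to $t=0$. On the support of the integrand, $|s_1|\le\delta$ and $|s_2|\le2\delta/t\le2/C_0$.

When $\theta=0$ and $s_1=s_2=0$, their gradients are the unit vectors $y-x$ and $-w$, and $(y-x)\cdot w=t/2\le1/4$. By compactness, $(s_1,s_2)$ is uniformly a submersion on the relevant region, if $C_0$ is large and $r$ is small. Thus

$$L=\iint\psi(s_1/\delta)\,\psi\big((s_1+ts_2)/\delta\big)\,A(s_1,s_2)\,ds_1\,ds_2,$$

with $A$ uniformly Lipschitz. Since $\int\psi=0$, we may subtract $A(s_1,0)$, which gives $L=O(\delta^3/t^2)$. As $n\ge2$, Schur's test yields $\|TT^*\|=O(\delta^3\log(1/\delta))$. ∎

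**Proof of Proposition 2.** *Step 1: derivatives at $Z^*$.* Put $\eta=\delta+k^{-1/2}\log N$. Then $|\theta|$ and $|p-1|$ are $O(\eta)$, and $\eta=O(\varepsilon)$.

The function $\varphi_\delta=-\delta^{-1}\chi'(\cdot/\delta)$ has integral one, bounded $L^1$ norm, and support in $[-\delta,\delta]$. For bounded measurable $E=(e,\zeta)$,

$$D\mathcal R_{Z^*}[E]=\varphi_\delta(F_\theta)\,\big(\nabla_xF_\theta\cdot e(x)+\nabla_yF_\theta\cdot e(y)+\partial_\theta F_\theta\cdot\zeta\big).$$

Derivatives falling on the weights contribute $O(\delta\|E\|)$.

In $D\mathcal C_c(Z^*)E$, the coefficients of $e(x)$, $e(y)$ and $\zeta$ are integrals of smooth functions against $\varphi_\delta(F_\theta)$. By the coarea formula, they are within $O(\eta)$ of their values for $\theta=0$, $p=1$ and $\delta\to0$. Hence

$$D\mathcal C_c(Z^*)E=\iint c\,\mathcal DE+O(\eta\|E\|).\tag{11}$$

In the same way, the field component of $D\mathcal J_i(Z^*)E$ is $K_ie+P_i\zeta+O(\eta\|E\|)$. Here $P_i\zeta$ is the polynomial occurring in $J_iE$, and $K_i$ is the operator with kernel $b_i\,\varphi_\delta(F_\theta)\,\nabla_yF_\theta^{\mathsf T}\,p(y)$. It is bounded in the supremum norm.

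The kernel of $K_2K_1$ at $(x,x')$ is the integral in $y$ of a smooth function against

$$\varphi_\delta(F_\theta(x,y))\,\varphi_\delta(F_\theta(y,x')).$$

The $y$-gradients of the two arguments are uniformly independent, because $b_1$ and $b_2$ have disjoint supports in a small cap. By the coarea formula in codimension two, this kernel is uniformly within $O(\eta)$ of the kernel of $\mathsf K$. Since $P_1\zeta$ is smooth, $K_2P_1\zeta$ is also within $O(\eta|\zeta|)$ of its limiting value. Therefore

$$D\mathcal J_2(Z^*)\,D\mathcal J_1(Z^*)E=(\mathsf KE,\zeta)+O(\eta\|E\|).\tag{12}$$

*Step 2: contraction.* The field $\mathsf KE$ has $C^1$ norm $O(\|E\|)$. Also, $z_a-o_a$ and $\xi^0(x)-x$ are $O(\varepsilon^2)$. Applying $\mathcal P$ to (12) thus gives $(x\mapsto\lambda_x(E),\zeta)+O(\varepsilon\|E\|)$.

By (11) and the choice of weights, $D\mathcal C(Z^*)E$ has the same form. Consequently,

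$$\big\|\mathcal P\,D\mathcal J_2(Z^*)\,D\mathcal J_1(Z^*)-D\mathcal C(Z^*)\big\|=O(\varepsilon).$$

Apply Lemma 5 to the three operations in (5), noting that the intermediate readout has error $O(\sigma)$. The new error $E'$ satisfies

$$\|E'\|=O(\varepsilon\sigma),\qquad\|\mathbb EE'\|=O(\varepsilon\|\mathbb EE\|+r^4).$$

After $m$ rounds, $\sigma=\varepsilon^{-4}/k$ and $\|\mathbb EE\|=O(r^4)$. A further application of Lemma 5 gives the bias bound for (6).

*Step 3: the mean square error.* Now $\delta=\varepsilon^{-5}/k$. Write $\mathcal T=\mathcal C_{c_\Theta}$, and condition on the copies $Z_0,\dots,Z_m$ used in (6).

The remaining randomness is a double Poisson sum, normalized by $\hat k^2$, of a bounded kernel supported in the shell. Its variance is $O(\delta/k^2+\delta^2/k)=O(\delta^3)$.

Expand the conditional mean about $Z^*$ to total order $m$. By (10) and Lemma 5, the remainder and the constant term are $O(r^4)$. By (11), the linear part of $\hat\theta-\theta$ is

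$$\zeta-D\mathcal T(Z^*)E=O(\eta\sigma)=O(\delta^{3/2}\log N).$$

Each remaining term is a constant multiple of $D^j\mathcal T(Z^*)$, with $2\le j\le m$, applied to $j$ errors of size $O(\sigma)$. The parts containing fewer than $j$ derivatives of $\chi$ are $O(\sigma^j\delta^{2-j})=O(\delta^2)$. The other parts are sums of expressions

$$\delta^{-j}\iint\chi^{(j)}(F_\theta/\delta)\,a(x,y)\,g_1(x)\,g_2(y)\,dx\,dy,$$

where $a$ is as in Lemma 6 and $\|g_1\|_\infty\|g_2\|_\infty=O(\sigma^j)$. Since $\int\chi^{(j)}=0$, Lemma 6 bounds them by $O(\delta^{3/2}\log N)$.

As $r^4\le k^{-2}$, we conclude that

$$\mathbb E|\hat\theta-\theta|^2=O(\delta^3\log^2N)=O(\varepsilon^{-16}k^{-3}).$$

The numbers of blocks and operations, and the radii of the balls, depend only on $n,\tau,\Omega$. ∎

**Proof of Theorem 1(a) and (b).** Put $t=1/\log N$, and call the first $\lceil t^{-3n}\rceil$ pilot nodes *queries*. With probability tending to one, they are $t^2$-dense in $\mathcal S$. Since $f$ is Morse, with probability tending to one they also all satisfy $|\nabla f|\ge\sqrt\varepsilon$.

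Choose $2n-1$ unit vectors, any $n$ of which are linearly independent, and small caps around them. For every unit covector, at most $n-1$ caps contain a direction on which its absolute value is below a fixed $c>0$. So at each query $q$, at least $n$ caps are *valid*: the hypothesis of Lemma 3 holds, with one sign $s$ per cap, in all the patches that Lemma 2(3) attaches to $q$.

*Step 1: local estimates.* For each query and each cap, average $\hat\theta$ over these patches, obtaining $(\bar\kappa,\bar\phi,\bar H)$. For a valid cap, the altered statistics are independent, because the balls are disjoint.

By Proposition 2 and Chebyshev's inequality, with probability $1-O(\varepsilon^2)$ the average differs from the average of the true parameters by

$$O\Big(r^4+\frac{\varepsilon^{-2n-9}}{k\sqrt N}\Big).$$

We take a union bound over queries and valid caps. By (3), this error is $O(\varepsilon r)$ in all cases, and $O(\varepsilon r^3)$ in case (b).

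Put $v=d\bar\phi(0)/r$. By Lemmas 2(3) and 3, every valid cap gives $v=s\,df_q+O(\varepsilon)$. The entrywise median of $v\otimes v$ over all caps is therefore $df_q\otimes df_q+O(\varepsilon)$. A nearest matrix of the form $v_q\otimes v_q$ yields

$$v_q=s_q\,df_q+O(\sqrt\varepsilon),$$

with an unknown sign $s_q$.

*Step 2: matching the signs.* For queries with $r\le\hat d(q,q')\le3t$, let $z'$ be the node given by Lemma 2(2) for $(q,q')$. Using the patch at $q$, put $\Lambda_q(q')=\hat d(q,q')\,v_q(\xi^0(z'))$. Put $\Lambda_q(q')=0$ if $\hat d(q,q')<r$. Taylor's formula gives

$$\Lambda_q(q')=s_q\big(f(q')-f(q)\big)+O(t^2).\tag{13}$$

Keep the queries with $|v_q|\ge\sqrt t$, and join two kept queries if $\hat d\le t$.

In a fixed small ball about each critical point, $|\nabla f|$ is comparable to the distance from that point, and grows at a rate bounded below along outgoing geodesics. Thus all queries at distance at least $C\sqrt t$ from the critical set are kept. Moreover, from any kept query in such a ball, one can leave the ball through kept queries in steps of length about $t/2$. The complement of these balls is connected, because $n\ge2$. Hence the kept queries are $O(\sqrt t)$-dense and form a connected graph of diameter $O(1/t)$.

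For joined $q,q'$, choose a query $q''$ with $\hat d(q,q'')\le t$ that maximizes $|\Lambda_q(q'')|$. This maximum is at least $ct^{3/2}$. By (13), the product

$$\Lambda_q(q'')\,\big(\Lambda_{q'}(q'')-\Lambda_{q'}(q)\big)$$

has sign $s_qs_{q'}$. We can therefore flip the $v_q$ so that all kept queries have the same sign $s_*$.

Sum (13) along shortest paths from a root. Then give each node of the original graph the value at its nearest kept query for $\hat d$. This produces, uniformly in $i$,

$$\hat f_i=s_*f(x_i)+\text{const}+O(\sqrt t).$$

The degrees in the original graph are proportional to $(1+o(1))\,(d\nu/d\mathrm{vol}_h)(x_i)$, uniformly in $i$, with probability tending to one. Define

$$\hat\rho_i^{\pm}\propto\deg(i)\,e^{\mp n\hat f_i},\qquad\text{normalized by}\quad\frac1N\sum_i\frac1{\hat\rho^\pm_i}=1,$$

where $N$ again counts all nodes. This is the normalization used in [1]. Since $\int\rho^{-1}d\nu=\int(\rho^*)^{-1}d\nu=1$, equation (1) and the law of large numbers prove (a).

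*Step 3: the remaining sign.* In case (b), compute for each query and each cap

$$Y=\Big\langle\Pi[v^3]-12\,r^{-3}\bar H,\ \ \Pi\big[v\,r^{-2}D^2\bar\phi(0)\big]\Big\rangle\,v,$$

with the inner product of $L^2(\mathbb S^{n-1})$. Let $T_q=\Pi[df_q\,\nabla^2f_q]$.

For a valid cap, Lemma 3 shows that the two entries of the inner product are $sT_q+O(\varepsilon)$ and $T_q+O(\varepsilon)$. The coordinatewise median over the caps is therefore

$$Y_q=|T_q|^2\,df_q+O(\varepsilon),$$

with no unknown sign.

We have $T_q=0$ exactly when $|u|^2$ divides $df_q(u)\,\nabla^2f_q(u,u)$. The polynomial $|u|^2$ is irreducible over $\mathbb R$, so this forces $df_q=0$ or $\nabla^2f_q\in\mathbb Rh$. For a generic model, $T_q$ and $df_q$ are thus both nonzero on a nonempty open set.

It follows that the maximum of $|Y_q\cdot v_q|$ over the kept queries is bounded away from zero. At a maximizer, $Y_q\cdot v_q$ has sign $s_*$. This selects the correct density, and $e^{s_*\hat f_i}$ estimates the radii up to a common factor.

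The procedure consists of shortest path computations, searches over tuples of bounded length, and a bounded number of single and double sums per node, patch and cap. Its cost is polynomial in $N$. ∎

**Proof of Theorem 1(c).** Fix $\mathcal S$ and an estimator. The models on $\mathcal S$, with the $C^\infty$ topology, form a Baire space. Define

$$\mathrm{Risk}_N(\mathcal M)=\mathbb E\min(1,|\hat\rho_1-\rho(x_1)|),\qquad\Delta(\mathcal M)=\int\min(1,|\rho-\rho^*|)\,d\nu .$$

Both are continuous in $\mathcal M$. For the risk, this follows from dominated convergence, since metric spheres have measure zero. Also, $\Delta(\mathcal M)>0$ whenever $f$ is nonconstant. The sets

$$\mathcal A_j=\big\{\mathcal M:\ \mathrm{Risk}_N(\mathcal M)+\mathrm{Risk}_N(\mathcal M^*)\le\Delta(\mathcal M)/3\ \text{ for all }N\ge j\big\}$$

are closed.

Suppose that $\mathcal A_j$ has an interior point $\mathcal M$. We may take its $f$ to be nonconstant. The models $\mathcal M_N$ of Proposition 1 converge to $\mathcal M$, so they eventually belong to $\mathcal A_j$. Therefore

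$$\mathrm{Risk}_N(\mathcal M)+\mathrm{Risk}_N(\mathcal M_N^*)\le\tfrac23\Delta(\mathcal M)+o(1).$$

On the other hand, $r^3k\sqrt N=N^{(n+3)(\gamma-\gamma_n)/n}$, so the total variation distance in Proposition 1 tends to zero. The density of $\mathcal M_N^*$ converges uniformly to $\rho^*$. The triangle inequality then bounds the same sum from below by $\Delta(\mathcal M)-o(1)$, a contradiction.

Thus every $\mathcal A_j$ is nowhere dense. If $f$ is nonconstant and the estimator is consistent at both $\mathcal M$ and $\mathcal M^*$, then $\mathcal M\in\bigcup_j\mathcal A_j$. The generic models outside this union form the required residual set. The mirror of a generic model is generic, which gives the last assertion of (c). ∎

**Proof of Corollary 1.** Put $w_{ij}=A_{ij}/(\rho_i\rho_j)$. The eigenvalues of $-\mathbf L_{\mathcal G,\boldsymbol\rho}$ are the min–max values of the quotient

$$\frac{\frac12\sum_{i,j}w_{ij}(u_i-u_j)^2}{\sum_{i,j}w_{ij}u_i^2}.$$

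Replacing $\boldsymbol\rho$ by $\hat{\boldsymbol\rho}$ multiplies all the weights by factors that tend to one uniformly, in probability. The same therefore holds for the quotient and for each of its min–max values. ∎
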